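\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\keep}{{\upharpoonright}}

\title{A Trichotomy for Decentralized Diagnosis of Discrete-Event Systems with Lossy Sensors Specified in Linear Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the diagnosis of a finite discrete-event system by $n\geq 2$ sites that report to a coordinator with arbitrary finite delays. Every fault must eventually be detected, without false alarms. With reliable sensors, it is undecidable whether this is possible. We determine what happens for all lossy sensors specified in linear temporal logic (LTL). Each site has one sensor of a fixed type, which describes its possible finite loss patterns and allows arbitrarily many deliveries. The input is a plant and a further LTL assumption on infinite runs, such as fairness. We identify a decidable property of types, called \emph{interruptibility}, and prove a trichotomy. If all types are interruptible, verification is PSPACE-complete, and finite-state sites sending a bounded total number of messages are as powerful as unrestricted ones. If there are two sites and exactly one is interruptible, verification is decidable but not primitive recursive. In all other cases it is undecidable. These lower bounds use the freedom to choose the assumption. When only the standard sensor models and output fairness are allowed, verification is decidable exactly when at most one site has a reliable or $K$-loss sensor.
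\end{abstract}

\section{Introduction}

\subsection{Backgrounds and Motivations}
Diagnosability of a discrete-event system (DES) asks whether faults can be inferred from partial observations \cite{sampath}. For unreliable sensors, this question was long treated one failure model at a time. Dong, Yin and Li \cite{dong} replaced the individual models by an arbitrary LTL constraint and gave one verification procedure for all of them. Their framework has a single observer, and they list the decentralized case as future work.

The basic decentralized question is whether \emph{any} exchange of information among the sites can detect the faults. Without a common clock or a bound on delays, the most that the sites can do is forward all their observations to a coordinator. The resulting property is called joint diagnosability. Sengupta and Tripakis \cite{sengupta} showed that diagnosis from such joint observations is undecidable for reliable sensors; see also \cite{tripakis}. Much subsequent work has therefore fixed a restricted protocol in advance.

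The undecidability proofs use the fact that every reading arrives. The framework of \cite{dong} lets us ask how much reliability they really need: \emph{for which LTL sensor specifications is joint diagnosability decidable?} We answer this question for sites with one loss process each.

\subsection{Literature Review on Decentralized Diagnosis and Losses}
Codiagnosability requires that some site detect the fault on its own, and it is decidable \cite{debouk,qiu}. Its robust versions cover non-deterministic outputs \cite{takai}, permanent losses \cite{tomola} and bounded consecutive losses \cite{oliveira}. If the alarm has a uniform deadline, communication with unbounded delay adds nothing to codiagnosability \cite{qiukumarjiang}. With eventual detection, which is the notion used in \cite{dong} and here, communication does help. Recently, Yin \cite{yin} showed that undecidability can persist even for one-bit local decisions and a fixed fusion rule.

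The idea that losses can restore decidability comes from lossy channel systems \cite{abdulla}, where it rests on Higman's lemma \cite{higman}. Chambart and Schnoebelen introduced the Post embedding problem \cite{pep} and classified networks that mix perfect and arbitrarily lossy channels \cite{mixing}. Barcel\'o, Figueira and Libkin \cite{barcelo} extended the decidability of the embedding problem to rational relations that are closed under subwords on one side. These are the closest technical results. They do not cover general constrained losses. Under a minimum dwell-time, for instance, deleting one letter from a possible observation can give an impossible one.

Classifications over all $\omega$-regular loss assumptions are known for a different problem, synchronous distributed synthesis with two processes \cite{berard,bollig}. In \cite{berard}, unbounded outages cause undecidability. In our problem, with three or more sites, they are necessary for decidability.

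\subsection{Our Approach and Contributions}
We call a sensor \emph{interruptible} if long outages can be inserted into every sufficiently long stretch of deliveries without violating its specification. Otherwise we call it \emph{rigid}. Our results are as follows.
\begin{itemize}
\item For fixed sensor types and an LTL assumption given as input, the number of sites and the number of rigid sensors determine whether verification is PSPACE-complete, decidable but not primitive recursive, or undecidable (Theorem~\ref{thm:main}).
\item If all sensors are interruptible, every jointly diagnosable plant has a finite-state protocol that sends a bounded number of messages in an entire run (Theorem~\ref{thm:products}).
\item The Post embedding problem with deletions constrained by a sensor type is decidable exactly when the type is interruptible (Theorem~\ref{thm:embedding}).
\item For the standard sensor models with no assumption beyond output fairness, we again find the exact boundary of decidability (Corollary~\ref{cor:standard}).
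\end{itemize}
The main tool is an absorption relation on words, which replaces the subword order when losses are constrained. We combine it with two known ideas: descriptions of lossy behaviors by simple expressions \cite{sre}, and the method of Karandikar and Schnoebelen \cite{karandikar} for cutting long solutions of embedding problems.

\subsection{Organizations}
Section~\ref{sec:pre} gives the model, and Section~\ref{sec:int} defines interruptibility. Section~\ref{sec:main} states the trichotomy, whose ingredients are developed in Section~\ref{sec:ver}. Section~\ref{sec:app} treats the standard sensor models. Section~\ref{sec:con} lists the remaining questions. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Words and Automata}
For a finite or infinite word $x$, let $x[k]$ be its prefix of length $k$, or $x$ itself if it is shorter. A \emph{factor} is a contiguous part of a word, and a $T$-factor is a factor of length $T$. We write $u\sqsubseteq v$ if $u$ is obtained from $v$ by deleting letters. For a binary word $\pi$ with $|\pi|=|v|$, the word $v\keep\pi$ consists of the letters of $v$ at the positions where $\pi$ has a $1$.

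For a prefix-closed language $L$, let $\cl(L)$ be the set of finite or infinite words whose finite prefixes all lie in $L$. If $L$ is given by a trim non-deterministic automaton without $\varepsilon$-moves, then by K\"onig's lemma $\cl(L)$ is the set of labels of paths from its initial states. A relation on finite words is \emph{rational} if a multi-tape finite automaton generates it. We may assume that each transition writes at most one letter in total.

Let $\mu,\nu:\Omega^*\to\Gamma^*$ be morphisms. The Post correspondence problem (PCP) asks for a nonempty $\tau$ with $\mu(\tau)=\nu(\tau)$. It is undecidable \cite{post}. The Post embedding problem (PEP) asks for a word $\tau$ in a given regular language with $\mu(\tau)\sqsubseteq\nu(\tau)$. It is complete for the fast-growing complexity class $\mathbf F_{\omega^\omega}$, and in particular it is not primitive recursive \cite{pep,schmitz}.

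\subsection{Observations under Lossy Sensors}
The plant is a live deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with fault events $\Sigma_F$. A string or path is \emph{normal} if it contains no fault event, and \emph{faulty} otherwise. Site $i\in\{1,\dots,n\}$ has a mask
\[
M_i:Q\times\Sigma\to\Delta_i\cup\{\varepsilon\}.
\]
A transition $(q,\sigma)$ \emph{uses} site $i$ if $M_i(q,\sigma)\neq\varepsilon$. Its reading is then either delivered or lost. A transition that uses no site is \emph{silent}. As in \cite{dong}, silent cycles are allowed.

An \emph{extended event} is a transition together with this choice at each site that it uses. An \emph{extended string} $s$ is a path of extended events from $q_0$. At site $i$ it has a nominal word $M_i(s)$ and a \emph{pattern} $\pi_i(s)$, with a $1$ for each delivery and a $0$ for each loss. The observation is $\Theta_i(s)=M_i(s)\keep\pi_i(s)$.

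\begin{mydef}[Sensor Type]\upshape
A \emph{type} is the set $S\subseteq\{0,1\}^*$ of finite prefixes of the models of an LTL formula with one proposition. We require that $S$ contain words with arbitrarily many $1$s.
\end{mydef}

A type is regular and prefix-closed, and each of its words has a proper extension in it. LTL-definable languages are aperiodic \cite{diekert}. Hence there is a \emph{threshold} $m\geq1$ such that, for all $\alpha,\beta$,
\begin{equation}\label{eq:threshold}
\alpha0^m\beta\in S\iff\alpha0^{m+1}\beta\in S.
\end{equation}
We fix one for each type. The prefix-closed language $S^\dagger=S0^*$ also satisfies \eqref{eq:threshold}. The prefixes of the observations that the sensor can produce from a nominal word $v$ form the set
\[
\Obs_S(v)=\{v\keep\pi:\pi\in S^\dagger,\ |\pi|=|v|\}.
\]
This set is prefix-closed, and $\Obs_S(v)\subseteq\Obs_S(vv')$.

Fix types $S_1,\dots,S_n$. An extended string $s$ is \emph{admissible} if $\pi_i(s)\in\cl(S_i)$ for all $i$. An \emph{assumption} is an LTL formula $\psi$ whose propositions label extended events. It may express fairness, couple different sites, or describe the effect of a fault on the sensors. An infinite extended string is \emph{compatible} if it is admissible and satisfies $\psi$.

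\subsection{Joint Fault Diagnosis}
Each site forwards its observations in order, with arbitrary finite delays. The coordinator thus holds a \emph{view} $(x_1,\dots,x_n)$, where $x_i$ is a prefix of the observation of site $i$. Let $E$ be the set of views that can arise from finite normal admissible strings. Then
\begin{equation}\label{eq:E}
E=\bigcup_w\ \prod_{i=1}^n\Obs_{S_i}(M_i(w)),
\end{equation}
where $w$ ranges over the finite normal paths from $q_0$. The set $E$ is closed under taking prefixes in each component.

\begin{mydef}[Joint Diagnosability]\upshape\label{def:jd}
An extended string $s$ is \emph{confusable} if $(\Theta_1(s)[k],\dots,\Theta_n(s)[k])\in E$ for all $k$. The plant is \emph{jointly $\psi$-diagnosable} if no compatible faulty string is confusable.
\end{mydef}

This is exactly the condition for a correct coordinator to exist. A coordinator without false alarms must stay silent on $E$, so it never detects a confusable string. Conversely, raising the alarm outside $E$ eventually detects every string that is not confusable.

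The problem $\mathrm{JD}(S_1,\dots,S_n)$ is to decide joint $\psi$-diagnosability. Its input consists of the plant, its fault events, the alphabets and masks, and $\psi$ with its labeling.

\begin{remark}\upshape
The types and $\psi$ together play the role of the constraint $\varphi$ in \cite{dong}. Suppose that every finite normal admissible string extends to a compatible one. This holds for output fairness and in all our reductions. Then, for $n=1$, Definition~\ref{def:jd} is the $\varphi$-diagnosability of \cite{dong}.
\end{remark}

\begin{myexm}\upshape\label{ex:run}
Let $n=2$ and $S_1=S_2=\{0,1\}^*$. Three silent events lead from $q_0$ to three states with one self-loop each. Two of these events are normal, and their loops have readings $(a,c)$ and $(b,d)$. The third is a fault, and its loop has readings $(a,d)$. Then
\[
E=(a^*\times c^*)\cup(b^*\times d^*).
\]
For $\psi=\texttt{true}$ the plant is not jointly diagnosable, since all readings may be lost. It is jointly diagnosable if $\psi$ says that both sensors deliver infinitely often. Neither site can ever detect the fault alone.
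\end{myexm}

\section{Interruptible Sensors}\label{sec:int}

\subsection{Motivation and Main Idea}
A reliable sensor certifies that two observed letters were adjacent in the nominal word. Two such sensors can compare arbitrarily long words, which leads to PCP. We look for the sensors that cannot give such certificates over long stretches.

The deliveries divide a pattern into \emph{gaps}. The $j$th gap is the possibly empty run of losses just before the $j$th delivery. The \emph{gap word} lists the lengths of the gaps, with every length above $m$ replaced by $m$. Losses after the last delivery are ignored. For $g=g_1\cdots g_k\in\{0,\dots,m\}^*$, put $\bar g=0^{g_1}1\cdots0^{g_k}1$, and call $g$ \emph{legal} if $\bar g\in S$. By \eqref{eq:threshold}, a pattern is in $S^\dagger$ if and only if its gap word is legal. The legal words form a prefix-closed regular language.

\subsection{Interruptibility}
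A \emph{window} is an interval of positions in a gap word. To \emph{raise} an entry is to replace it by $m$.

\begin{mydef}[Interruptibility]\upshape
A window of a legal word is \emph{stuck} if no way of raising zero or more of its entries gives a legal word with an $m$ in that window. The type is \emph{interruptible} if, for some $B\geq1$, no window of length $B$ in a legal word is stuck. Otherwise it is \emph{rigid}.
\end{mydef}

Every subwindow of a stuck window is stuck. The language
\begin{equation}\label{eq:stuck}
\{g\#e\#g': geg'\text{ is legal and the window }e\text{ is stuck}\}
\end{equation}
is effectively regular, because an automaton can guess the raised entries of a window that is not stuck. The type is rigid exactly when the middle words $e$ form an infinite language. Interruptibility is therefore decidable.

\begin{myexm}\upshape\label{ex:types}
The models of \cite{dong} are classified as follows.
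\begin{itemize}
\item Intermittent failures have type $\{0,1\}^*$, with or without fairness. This type is interruptible with $m=B=1$.
\item Minimum dwell-times $k_N,k_F\geq1$ forbid the factors $01^k0$ for $1\leq k<k_N$ and $10^k1$ for $1\leq k<k_F$. Take $m=k_F$. In a window of length $2k_N+1$ without an $m$, the middle entry can be raised. The type is interruptible.
\item A $K$-loss sensor forbids $0^{K+1}$, and $K=0$ gives a reliable sensor. Permanent failures have type $1^*0^*$. These types are rigid, since no legal word contains $m$.
\end{itemize}
Recovery from arbitrarily long outages does not imply interruptibility. The type $1^*0^*1^*$ is rigid, since every window after its single outage is stuck.
\end{myexm}

\subsection{Absorption}
Let $S$ be interruptible and fix $T\geq m(2B+1)$.

\begin{mydef}[Absorption]\upshape
A word $V$ \emph{absorbs} a word $v$ with $|v|\geq T$ if
\begin{itemize}
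\item $V$ and $v$ have the same first $T$ and last $T$ letters; and
\item $V$ is a concatenation of at least $2|v|+3$ words, each of which contains every $T$-factor of $v$.
\end{itemize}
We write $z\trianglelefteq z'$ if $z=y_0v_1y_1\cdots v_py_p$ and $z'=y_0V_1y_1\cdots V_py_p$ for some $p\geq0$, where each $V_l$ absorbs $v_l$.
\end{mydef}

The relation $\trianglelefteq$ is decidable by finite search. It has the two properties of the subword order that we need.

\begin{mylem}\label{lem:absorb}
Over any finite alphabet:
\begin{enumerate}[(a)]
\item If $z\trianglelefteq z'$, then $\Obs_S(\alpha z\beta)\subseteq\Obs_S(\alpha z'\beta)$ for all words $\alpha,\beta$.
\item Every infinite sequence $z_1,z_2,\dots$ has indices $j<k$ with $z_j\trianglelefteq z_k$.
\end{enumerate}
\end{mylem}

\section{Joint Diagnosability under Sensor Constraints}\label{sec:main}
We can now state the main result.

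\begin{mythm}\label{thm:main}
Fix $n\geq2$ types $S_1,\dots,S_n$, of which $r$ are rigid.
\begin{enumerate}
\item If $r=0$, then $\mathrm{JD}(S_1,\dots,S_n)$ is PSPACE-complete.
\item If $r=1$ and $n=2$, then it is decidable and $\mathbf F_{\omega^\omega}$-hard.
\item In every other case it is undecidable.
\end{enumerate}
\end{mythm}

Intuitively, a rigid site can test two words for equality, while an interruptible site can only test that one embeds in the other. One equality makes a faulty and a normal run choose the same word $\tau$. A further embedding then expresses PEP. A second equality, or two embeddings in opposite directions, expresses PCP. Without an equality, a normal run can repeat its cycles and explain the sites one at a time.

\begin{remark}\upshape
The assumption $\psi$ is part of the input. The lower bounds in parts 2 and 3 use it to prescribe the losses after a fault and to make the faulty run finish a computation. Restricted assumptions can give an easier problem, as Section~\ref{sec:app} shows.
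\end{remark}

\section{Verification of Joint Diagnosability}\label{sec:ver}

\subsection{All Sites Interruptible}
In this case the structure seen in Example~\ref{ex:run} is present in every plant.

\begin{mythm}\label{thm:products}
Fix $n\geq2$ types. If all are interruptible, then for every plant one can compute a finite decomposition
\begin{equation}\label{eq:products}
E=\bigcup_\kappa L_1(\kappa)\times\cdots\times L_n(\kappa)
\end{equation}
with prefix-closed regular languages $L_i(\kappa)$. The indices $\kappa$ have polynomial size and are recognizable in polynomial time. A non-deterministic automaton for $L_i(\kappa)$ can be built in polynomial time.

If some type is rigid, there is a plant for which $E$ is not a finite union of products.
\end{mythm}

Equation~\eqref{eq:products} gives a protocol. Site $i$ runs deterministic automata for the languages $L_i(\kappa)$. It sends the name $\kappa$ when its observation first leaves $L_i(\kappa)$. The coordinator raises the alarm once it has received every name. This eventually happens exactly when the run is not confusable. The protocol is finite-state, does not depend on $\psi$, and sends each name at most $n$ times. In Example~\ref{ex:run}, one message from each site suffices.

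\subsection{One Rigid and One Interruptible Site}\label{subsec:two}
We first solve a problem on finite words.

\begin{mythm}\label{thm:embedding}
Fix a type $S$. Consider the problem of deciding whether a given rational relation contains a pair $(u,v)$ with $u\in\Obs_S(v)$. It is decidable if and only if $S$ is interruptible.
\end{mythm}

Diagnosability concerns infinite runs, and different prefixes of such a run may need unrelated normal explanations. We show that the two sites can be treated separately after a finite initial part.

Let $n=2$ and let $S_2$ be interruptible, with threshold $m$. Let $A$ be the product of the normal part of $G$ with a deterministic automaton for $S_1^\dagger$. A path $w$ of $A$ has an \emph{observed} word $a(w)$ at site 1 and a \emph{nominal} word $b(w)$ at site 2. Let $P$ be a deterministic automaton for $S_2^\dagger$. Both deterministic automata are partial, with all states accepting. Let $H$ be the product of $A$ with $P$, which also chooses the losses at site 2. By \eqref{eq:E}, $E$ is the set of pairs of observations along finite paths from the initial state of $H$.

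For $\beta\in\{0,1\}^*$, let $Z_\beta$ be the set of states of $P$ from which $\beta$ can be read. A backward subset construction lists these sets, with one word $\beta$ for each. For a state $q$ of $A$ and such a set $Z$, we define three \emph{tail pairs} $(X,U)$. The language $X$ consists of the prefixes of the words $a(w)$. The language $U$ consists of the prefixes of the words $b(w')\keep\pi$, where $\pi$ can be read from every state in $Z$. Here $w$ and $w'$ range over the finite paths of $A$ from $q$, subject to one of the following conditions:
\begin{enumerate}[T1)]
\item $w'$ is a cycle and $a(w')=\varepsilon$;
\item $w$ is a cycle and $b(w)=\varepsilon$;
\item $w$ is a cycle and $\pi$ begins with $0^m$.
\end{enumerate}
Empty cycles are allowed. All these languages are prefix-closed and effectively regular.

\begin{mylem}\label{lem:tail}
Let $x$ and $u$ be finite or infinite words. Then $(x[k],u[k])\in E$ for all $k$ if and only if there are a state $q$, a set $Z=Z_\beta$, a tail pair $(X,U)$ for them, and factorizations $x=x'x''$ and $u=u'u''$ such that
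\begin{itemize}
\item a finite path of $H$ with observations $(x',u')$ leads from the initial state to a state $(q,p)$ with $p\in Z$; and
\item $x''\in\cl(X)$ and $u''\in\cl(U)$.
\end{itemize}
\end{mylem}

A B\"uchi automaton can check the second condition along the faulty run. The first condition then becomes an instance of Theorem~\ref{thm:embedding}.

\subsection{Encodings for the Lower Bounds}
Let $\alpha,\gamma,\beta$ be binary words. For a word $u=d_1\cdots d_k$ over a data alphabet, define
\begin{align*}
\code(u)&=h_1\cdots h_{|\alpha|}\;\langle d_1\rangle\cdots\langle d_k\rangle\;\ell_1\cdots\ell_{|\beta|},\\
\out(u)&=\code(u)\keep(\alpha\gamma^k\beta).
\end{align*}
Here the \emph{block} $\langle d\rangle$ is $(d,1)\cdots(d,|\gamma|)$. The \emph{head} letters $h_j$ and the \emph{foot} letters $\ell_j$ are new and distinct.

\begin{mylem}\label{lem:code}
For every type $S$ there are $\alpha,\gamma,\beta$ such that $\alpha\gamma^k\beta\in S$ for all $k\geq0$, and $\out(u)\in\Obs_S(\code(v))$ is equivalent to
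\begin{itemize}
\item $u=v$, if $S$ is rigid;
\item $u\sqsubseteq v$, if $S$ is interruptible.
\end{itemize}
\end{mylem}

\section{Applications to Standard Sensor Models}\label{sec:app}
We now restrict the assumption. Call $\psi$ \emph{loss-tolerant} at a set of sites if it stays true when finitely many deliveries at these sites are changed into losses. The output fairness of \cite{dong} is an example. It requires that a designated transition, if taken infinitely often, produce each of its possible outputs infinitely often.

\begin{mythm}\label{thm:standard}
Fix $n\geq2$ types.
\begin{enumerate}[(a)]
\item If two of them bound the number of consecutive losses, then joint diagnosability is undecidable even for $\psi=\texttt{true}$.
\item Let $S_1$ be arbitrary and $S_2=\dots=S_n=\{0,1\}^*$. For assumptions that are loss-tolerant at sites $2,\dots,n$, joint diagnosability can be decided in polynomial space.
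\end{enumerate}
\end{mythm}

Suppose that a type contains $0^*$ and that $\psi$ does not refer to its losses. Then its site can be ignored, because a faulty run may lose every reading there. This applies to intermittent failures, permanent failures and dwell-times, when no fairness is imposed on them. Theorem~\ref{thm:standard} therefore gives the following.

\begin{mycor}\label{cor:standard}
Fix for each site one of these models: reliable, $K$-loss, permanent failure, minimum dwell-time, or intermittent failure with or without output fairness. Let $\psi$ consist only of the fairness conditions. Joint diagnosability is undecidable if at least two sites are reliable or $K$-loss. Otherwise it is in PSPACE.
\end{mycor}

In particular, two sites that lose at most $K$ consecutive readings give an undecidable problem for every $K$. Replacing the bound by fairness at one of them makes it decidable.

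\section{Conclusion}\label{sec:con}
We classified joint diagnosability for all LTL loss types that allow arbitrarily many deliveries, with one sensor per site and an LTL assumption as input. Interruptibility determines the three cases, and when it holds at every site it also yields finite-state protocols. We have not classified sites with several separately constrained sensors, or the problems obtained by fixing an arbitrary assumption in advance. We also leave open whether the $\mathbf F_{\omega^\omega}$ lower bound in Theorem~\ref{thm:main} is tight for every interruptible type.

\appendix

The proofs are given in order of dependence. Throughout, $\mathcal F$ denotes a B\"uchi automaton for the compatible faulty strings. As in \cite{dong}, it is a product, here of the plant, a fault bit, automata for the types and a B\"uchi automaton for $\psi$. Its states have polynomial size, and it can be explored in polynomial space \cite{vardi}.

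\medskip
\emph{Proof of Lemma~\ref{lem:absorb}}
\begin{proof}
(a) Replacing one factor at a time, it suffices to show that $\Obs_S(\alpha v\beta)\subseteq\Obs_S(\alpha V\beta)$ when $V$ absorbs $v$. Let $u$ be obtained from $\alpha v\beta$ by a pattern with legal gap word $g$. Let $J$ be the interval of those gaps that lie between two deliveries in $v$. Divide $J$ from the left into windows of length $B$ and a shorter remainder. Apply interruptibility to these windows in turn. This gives a legal word $g'$, obtained from $g$ by raising entries in $J$, with an $m$ in each window.

Consider the $|v|+1$ points at which $v$ can be cut. Call a point \emph{free} if it lies in a gap $j$ with $g'_j=m$, or after the last delivery of the whole pattern. Every $T$-factor of $v$ has a free point strictly inside it. This is clear if the factor contains $m$ consecutive lost letters. Otherwise it contains at least $2B+1$ deliveries, since $T\geq m(2B+1)$. It then contains $2B$ consecutive gaps of $J$, and hence one of the windows.

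Cut $v$ at all free points, so that $v=p_0p_1\cdots p_c$. We have $1\leq c\leq|v|+1$, and all pieces are shorter than $T$. Write $V$ as a concatenation of exactly $2c+1$ words that each contain all $T$-factors of $v$. Each of these words has length at least $T\geq m$. The first begins with $p_0$, the last ends with $p_c$, and word number $2l+1$ contains $p_l$. Hence
\[
V=p_0\,y_1\,p_1\cdots y_c\,p_c\qquad\text{with all }|y_l|\geq m.
\]
Deliver the same letters as before in $\alpha$, $\beta$ and the pieces $p_l$, and lose all of the words $y_l$. A gap with $g'_j<m$ contains no free point, so it is unchanged. A gap with $g'_j=m$ either had length at least $m$ already, or lies in $J$ and now contains some $y_l$. The new gap word is therefore $g'$, and the observation is still $u$.

(b) For $|v|\geq T$, let $\rho(v)$ be the largest number of words into which $v$ can be cut so that each contains all $T$-factors of $v$. We claim that every infinite sequence has an infinite subsequence whose $j$th word is
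\[
y_0\,v_{j,1}\,y_1\cdots v_{j,p}\,y_p,
\]
with the following properties. The number $p\geq0$ and the words $y_l$ do not depend on $j$. For each $l$, the words $v_{j,l}$ have length at least $T$ and share their first $T$ letters, last $T$ letters and set of $T$-factors. Finally, $\rho(v_{j,l})\to\infty$ as $j\to\infty$. The claim proves (b), since $v_{j,l}$ absorbs $v_{1,l}$ for all large $j$.

Pass to a subsequence in which all words have the same set $F$ of $T$-factors, and use induction on $|F|$. If $F$ is empty, the words are shorter than $T$, and there is a constant subsequence. If $\rho$ is unbounded, take $p=1$ and apply the pigeonhole principle to the first and last $T$ letters.

Otherwise $\rho\leq R$ for some $R$. From each word, repeatedly remove the shortest prefix that contains all of $F$. This can be done at most $R$ times, and the remainder misses a member of $F$. So does each removed prefix without its last letter, and so does a single letter, as $T\geq3$. Padding with empty words, we write each word as a concatenation of $2R+1$ words that have fewer than $|F|$ distinct $T$-factors. Apply the induction hypothesis to these $2R+1$ sequences in turn, passing to a further subsequence each time. Concatenating the resulting forms proves the claim.
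\end{proof}

\emph{Proof of Lemma~\ref{lem:code}}
\begin{proof}
Suppose that $S$ is rigid. Pump inside a long middle word of the regular language \eqref{eq:stuck}, and pass to the pumped subwindow. This gives gap words $g,e,g'$, with $e$ nonempty, such that for every $k\geq1$ the word $ge^kg'$ is legal and its window $e^k$ is stuck. Replacing $e$ by a power, assume $|\bar e|\geq m$. Put
\[
\alpha=\bar g,\qquad\gamma=\bar e,\qquad\beta=\bar e\,\overline{g'}.
\]
The pattern defining $\out(u)$ has gap word $ge^{|u|+1}g'$. Thus $\out(u)\in\Obs_S(\code(u))$.

Conversely, suppose that a pattern in $S^\dagger$ produces $\out(u)$ from $\code(v)$. Head and foot letters occur only once, so the gaps corresponding to $g$ and $g'$ have their prescribed lengths. Each block or foot letter determines its position modulo $|\gamma|$, counted from the end of the head. Hence each gap in the window $e^{|u|+1}$ has its prescribed length modulo $|\gamma|$. The prescribed length is less than $|\gamma|$. The actual length is therefore either the prescribed one or at least $|\gamma|\geq m$.

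The actual gap word is thus legal and arises by raising entries in a stuck window. So no gap in that window has length $m$ or more, and all gaps have their prescribed lengths. Since a foot letter is delivered, $|v|=|u|$. Since every block has a delivery, $v=u$.

Now suppose that $S$ is interruptible. There are arbitrarily long legal words. By raising in disjoint windows, there are legal words with arbitrarily many entries $m$. On one such word, a deterministic automaton for the legal words is in the same state just before two of these entries. This gives $g$ and $e$ such that $e$ begins with $m$ and all words $ge^k$ are legal. Put $\alpha=\bar g$ and $\gamma=\beta=\bar e$.

The last letter of each block of $\code(u)$ is delivered. Looking only at the letters $(d,|\gamma|)$ shows that $\out(u)\in\Obs_S(\code(v))$ implies $u\sqsubseteq v$. Conversely, if $u\sqsubseteq v$, lose all blocks of $v$ that the embedding does not use. This only lengthens the first gap of the next used block or of the foot. That gap already has length $m$, so the gap word is unchanged.
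\end{proof}

\emph{Proof of Theorem~\ref{thm:products}}
\begin{proof}
Let all types be interruptible, and choose one $T$ that is large enough for all of them. Call a cycle of $G$, not necessarily simple, \emph{full} if it uses each site either never or at least $T$ times.

\emph{Step 1: factoring a path.} We show that a path using at most $j$ sites is a concatenation of at most $c_j$ single transitions and full cycles, where
\[
c_0=2|Q|,\qquad c_j=|Q|(1+T+Tc_{j-1}).
\]
Follow the path to the last visit of its first state, take one more transition, and repeat. This gives at most $|Q|$ cycles, possibly empty, and fewer than $|Q|$ single transitions. If no site is used, all these cycles are full. A cycle that is not full uses some site between $1$ and $T-1$ times. Removing those transitions leaves at most $T$ paths that use fewer sites, and induction applies. For fixed types, $c_n$ is polynomial in $|Q|$.

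\emph{Step 2: shortening a full cycle.} Let $z$ be a full cycle. For each site $i$ that it uses, mark the transitions that produce the first $T$ letters of $M_i(z)$, its last $T$ letters, and one occurrence of each of its $T$-factors. At most $c=\sum_iT(2+|\Delta_i|^T)$ transitions are marked. Delete cycles from each maximal unmarked stretch until that stretch is a simple path. The result is a full cycle $\hat z$ at the same state, of length at most $(c+1)|Q|$, which uses the same sites as $z$.

For each such site, $M_i(\hat z)$ has the same first and last $T$ letters as $M_i(z)$ and contains all its $T$-factors. Hence $M_i(\hat z^k)$ absorbs $M_i(z)$ for all large $k$.

\emph{Step 3: the decomposition.} Let $\kappa$ range over the factored normal paths $y_0z_1y_1\cdots z_py_p$ from $q_0$, of length at most $c_n(c+1)|Q|$, in which all $z_l$ are nonempty full cycles. Define
\[
L_i(\kappa)=\bigcup_{k_1,\dots,k_p\geq1}\Obs_{S_i}\big(M_i(y_0z_1^{k_1}y_1\cdots z_p^{k_p}y_p)\big).
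\]
This language is prefix-closed. A polynomial-size automaton for it is the product of the factored path, with repeatable cycles, and an automaton for $S_i^\dagger$. Steps 1 and 2, Lemma~\ref{lem:absorb}(a) and \eqref{eq:E} show that $E$ is contained in the right side of \eqref{eq:products}.

For the reverse inclusion, let $x_i\in L_i(\kappa)$ for all $i$. Different sites may use different exponents. Suppose that $z_l$ uses site $i$. Then $|M_i(z_l)|\geq T$, so every $T$-factor of a power of $M_i(z_l)$ occurs in its square. Thus $M_i(z_l^k)$ absorbs $M_i(z_l^{k_l})$ for all large $k$. By Lemma~\ref{lem:absorb}(a), a single path $y_0z_1^ky_1\cdots z_p^ky_p$ explains all the $x_i$. Hence $(x_1,\dots,x_n)\in E$.

\emph{The converse.} Let $S_1$ be rigid. Write $\code_i$ and $\out_i$ for the encodings of Lemma~\ref{lem:code} for $S_i$. Take a plant that emits both heads, then any number of pairs of blocks $\langle d\rangle$, one at site 1 and one at site 2, and then both feet. It ends in a silent loop and uses no other site. The view
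\[
(\out_1(d^k),\out_2(d^l),\varepsilon,\dots,\varepsilon)
\]
is in $E$ when $k=l$, and is not in $E$ when $k<l$. So no product contained in $E$ contains two of the views with $k=l$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:embedding}}
\begin{proof}
If $S$ is rigid, the relation of all pairs $(\out(\mu(\tau)),\code(\nu(\tau)))$ with $\tau\neq\varepsilon$ is rational. By Lemma~\ref{lem:code}, it contains a suitable pair exactly when the PCP instance has a solution.

Let $S$ be interruptible. We compute a bound on the length of a shortest solution, following the cutting scheme of \cite{karandikar} with $\trianglelefteq$ in place of $\sqsubseteq$. Take a shortest accepting path whose output $(u,v)$ satisfies $u\in\Obs_S(v)$. Let $N$ be its length, and fix a pattern in $S^\dagger$ that produces $u$ from $v$. Factors of $v$ inherit this pattern. For such a factor $y$, let $o(y)$ be its delivered letters.

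\emph{Pending factors.} For $0\leq t\leq N$, let $u_t$ and $v_t$ be the outputs of the first $t$ transitions. Put $\lambda_t=|u_t|-|o(v_t)|$. Then $\lambda_0=\lambda_N=0$, and $\lambda_t$ changes by at most one at each step. Factor $v=\alpha_tV_t\beta_t$ as follows.
\begin{itemize}
\item If $\lambda_t\geq0$, let $\alpha_t=v_t$, and let $V_t$ be the shortest following factor with $\lambda_t$ deliveries. Then $u_t=o(\alpha_tV_t)$.
\item If $\lambda_t<0$, let $\alpha_tV_t=v_t$, where $V_t$ is the shortest suffix with $-\lambda_t$ deliveries. Then $u_t=o(\alpha_t)$.
\end{itemize}
The \emph{color} of $t$ consists of three states: the state of the two-tape automaton at time $t$, and the states of a deterministic automaton for $S^\dagger$ after the patterns of $\alpha_t$ and of $\alpha_tV_t$.

The \emph{record} $R_t$ is obtained from $V_t$ by replacing every lost letter by a new letter $*$, and shortening every run of more than $m$ stars to $m$ stars. Thus $|R_t|\leq(m+1)|\lambda_t|$.

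\emph{Replacement.} Suppose that a word $y$ without stars is produced from $\alpha V_t\beta$ by a pattern in $S^\dagger$ that agrees with the inherited one on $V_t$. We claim that
\begin{equation}\label{eq:replace}
R_t\trianglelefteq R_{t'}\ \Longrightarrow\ y\in\Obs_S(\alpha V_{t'}\beta).
\end{equation}
By \eqref{eq:threshold}, $y\in\Obs_S(\alpha R_t\beta)$. By Lemma~\ref{lem:absorb}(a), $y\in\Obs_S(\alpha R_{t'}\beta)$, and all stars are lost there. Restoring $V_{t'}$ changes only lost letters, and lengthens only runs of at least $m$ losses. This proves \eqref{eq:replace}.

\emph{Cutting.} Let $t<t'$ have the same color. Deleting the transitions between them gives a shorter accepting path.

If $\lambda_t,\lambda_{t'}\geq0$, its output is
\[
\big(o(\alpha_t)\,o(V_t)\,o(\beta_{t'}),\ \alpha_tV_{t'}\beta_{t'}\big).
\]
The inherited patterns on $\alpha_t$, $V_t$ and $\beta_{t'}$ concatenate to a word of $S^\dagger$, since the colors agree. By \eqref{eq:replace}, the shorter path is a solution if $R_t\trianglelefteq R_{t'}$.

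If $\lambda_t,\lambda_{t'}<0$, its output is
\[
\big(o(\alpha_t)\,o(V_{t'})\,o(\beta_{t'}),\ \alpha_tV_t\beta_{t'}\big).
\]
Now the inherited patterns on $\alpha_t$, $V_{t'}$ and $\beta_{t'}$ concatenate to a word of $S^\dagger$. The shorter path is a solution if $R_{t'}\trianglelefteq R_t$.

\emph{The bound.} Call a sequence of colored words \emph{bad} if no term is $\trianglelefteq$ a later term of the same color. List the records with $\lambda_t\geq0$ by increasing $t$, and those with $\lambda_t<0$ by decreasing $t$. By minimality, both lists are bad. The $j$th term of either list has $|\lambda_t|\leq j$, because $\lambda$ starts and ends at zero and moves by at most one. So this term has length at most $(m+1)j$.

The bad sequences with this length restriction form a finitely branching tree. By Lemma~\ref{lem:absorb}(b), applied to a subsequence of one color, the tree has no infinite branch. It is therefore finite, and its height $h$ can be computed by exhaustive search. We obtain $N+1\leq2h$. It remains to test the finitely many paths within this bound.
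\end{proof}

\emph{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
($\Leftarrow$) Given finite prefixes of $x''$ and $u''$, choose $w$, $w'$ and $\pi$ that witness their membership in $X$ and $U$. Continue the given path from $(q,p)$ as follows. In case T1, follow $w'$ with pattern $\pi$, and then follow $w$ while losing all readings at site 2. In cases T2 and T3, follow $w$ while losing all readings at site 2, and then follow $w'$ with pattern $\pi$.

The total pattern is in $S_2^\dagger$. In T1 we added trailing losses, in T2 we added nothing, and in T3 we lengthened a run of at least $m$ losses. The observations extend the required prefixes, and $E$ is closed under prefixes.

($\Rightarrow$) First we dispose of $Z$. Suppose that, for one of T1--T3, each $u''[k]$ has a witness whose pattern $\pi_k$ can be read from the single state $p$. Some set $Z$ equals $Z_{\pi_k}$ for infinitely many $k$. Then $p\in Z$, and $u''\in\cl(U)$ for this $Z$. So it suffices to find patterns that can be read from $p$.

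If $x$ and $u$ are finite, take $x''=u''=\varepsilon$ and T2. Otherwise let $w_k$ be a shortest path from the initial state of $H$ with observations $(x[k],u[k])$. By K\"onig's lemma, there is an infinite path $w_\infty$ each of whose finite prefixes is a prefix of infinitely many $w_k$. Its observations are prefixes of $x$ and $u$. No $w_k$ contains a cycle without observations, so at least one observation of $w_\infty$ is infinite.

Cut $w_\infty$ at a state $(q,p)$ after which it takes only edges that it takes infinitely often. The cut defines $x'$, $u'$, $x''$ and $u''$. We use two facts, which also hold for every later cut.
\begin{enumerate}[F1)]
\item Every finite continuation along $w_\infty$ can be completed to a cycle at $(q,p)$, using only edges that occur after the cut.
\item Every finite continuation along $w_\infty$ extends to paths whose observations contain arbitrarily long prefixes of $x''$ and $u''$. These are supplied by the $w_k$.
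\end{enumerate}

If site 1 has no delivery after the cut, then $w_\infty$ observes all of $u$. We obtain T1, using F1 for $U$ and F2 for $X$.

Otherwise $w_\infty$ observes all of $x$. By F1, every finite prefix of $x''$ is a prefix of $a(w)$ for a cycle $w$ at $q$. Three cases remain.

\emph{Site 2 is not used after the cut.} Then these cycles have $b(w)=\varepsilon$, and F2 gives T2.

\emph{Site 2 is used after the cut, but has no delivery.} Continue along $w_\infty$ for $m$ uses of site 2 and apply F2. The resulting patterns begin with $0^m$, which gives T3.

\emph{Site 2 has deliveries after the cut.} Then $w_\infty$ observes all of $u$, and its gap word $g$ at site 2 is infinite. Choose a window of $B$ gaps that lie between deliveries after the cut. In every long prefix of $g$, this window can be raised legally so as to contain an $m$. There are finitely many ways to raise it, so one way works for infinitely many prefixes, and hence for all. Let $g'$ be the resulting infinite gap word. Let $j$ be the first position in the window with $g'_j=m$.

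Move the cut to just after delivery $j-1$. The gaps before the new cut were not raised. By F1, each state of $A$ visited after the original cut lies on a cycle with at least $m$ uses of site 2. Insert such a cycle at the start of every gap of the window at which $g'$ has an $m$, and lose all its readings at site 2. The modified path of $A$ still gives the observation $u$ at site 2, and its gap word is $g'$. Its pattern after the new cut can therefore be read from the state of $P$ at that cut, and it begins with $0^m$. Together with F1 for $X$, this gives T3.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Part 1.} The union \eqref{eq:products} is finite and its factors are prefix-closed. Hence $s$ is confusable exactly when there is one $\kappa$ with $\Theta_i(s)\in\cl(L_i(\kappa))$ for all $i$. Guess $\kappa$, feed the observations of $\mathcal F$ to trim automata for the $L_i(\kappa)$, and search the product for an accepting run. This takes non-deterministic polynomial space, so the problem is in PSPACE.

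It is PSPACE-hard to decide whether a finite live labeled graph has an infinite path from a given vertex satisfying an LTL formula $\chi$ \cite{sistla}. From $q_0$, let a fault $f$ enter this graph and let a normal event enter a self-loop. Make all transitions silent, and put $\psi=(f\to\bigcirc\chi)$. Every string is confusable. So the plant fails to be jointly diagnosable exactly when the path exists.

\emph{Decidability in part 2.} Let site 2 be interruptible. We try each of the finitely many choices of $q$, $Z_\beta$ and $(X,U)$ in Lemma~\ref{lem:tail}. Let $\mathcal R$ consist of the pairs $(u',v)$ for which there are
\begin{itemize}
\item a compatible faulty string with observations $x'x''$ and $u'u''$, where $x''\in\cl(X)$ and $u''\in\cl(U)$; and
\item a path $w$ from the initial state of $A$ to $q$, with $a(w)=x'$ and $b(w)=v$.
\end{itemize}
This relation is effectively rational. A two-tape automaton simulates $\mathcal F$ and $A$, and guesses where $x'$ and $u'$ end. It synchronizes the two simulations on the letters of $x'$, and allows $A$ no further output at site 1. It writes $u'$ on the first tape and $b(w)$ on the second. It feeds the later observations of $\mathcal F$ to trim automata for $X$ and $U$. It accepts when both guesses have been made, $A$ is at $q$, and the product of $\mathcal F$ with these two automata has an accepting continuation.

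By Lemma~\ref{lem:tail}, we must decide whether some $(u',v)\in\mathcal R$ satisfies $u'=v\keep\pi$ for a pattern $\pi$ that leads $P$ into $Z_\beta$. The last condition means $\pi\beta\in S_2^\dagger$. Let $\hat\beta$ be $\beta$ with $1$ and $0$ replaced by new letters $\$$ and $\#$, and let $c$ be the number of $1$s in $\beta$. A pattern that produces $u'\$^c$ from $v\hat\beta$ must deliver every $\$$ and lose every $\#$. So the required $\pi$ exists exactly when $u'\$^c\in\Obs_{S_2}(v\hat\beta)$. Theorem~\ref{thm:embedding}, applied to $\mathcal R\cdot\{(\$^c,\hat\beta)\}$, decides this.

\emph{Lower bounds in parts 2 and 3.} Let $\mathcal R_F$ and $\mathcal R_N$ be nonempty $n$-ary rational relations, given by trim automata. We build a plant with two branches, using the encodings $\code_i$ and $\out_i$ of Lemma~\ref{lem:code}. A silent fault $f$ enters the branch for $\mathcal R_F$, and a silent normal event enters the branch for $\mathcal R_N$.

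Each branch first emits the heads at all sites. It then simulates its automaton, emitting the block $\langle d\rangle$ at site $i$ when $d$ is written on tape $i$. From an accepting state it may emit all feet and enter a silent self-loop labeled \textsf{end}. Every transition has its own event, so the plant is deterministic.

Each emitted letter determines its position in $\alpha$, $\gamma$ or $\beta$, and hence whether $\out_i$ keeps it. Let \textsf{ok} label the extended events whose losses agree with this prescription. Put
\[
\psi=f\to(\lozenge\,\textsf{end}\wedge\Box\,\textsf{ok}).
\]
The observations of compatible faulty strings are exactly the tuples $(\out_i(u_i))_i$ with $(u_i)_i\in\mathcal R_F$. Every finite normal path extends to one whose nominal words are $(\code_i(v_i))_i$ with $(v_i)_i\in\mathcal R_N$. By \eqref{eq:E} and Lemma~\ref{lem:code}, the plant fails to be jointly diagnosable exactly when there are such tuples with
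\[
u_i=v_i\text{ at rigid sites},\qquad u_i\sqsubseteq v_i\text{ at the others}.
\]

Let site 1 be rigid. In the following choices, the tapes not shown stay empty.

If $n=2$ and $r=1$, take $\mathcal R_F=\{(\tau,\mu(\tau))\}$ and $\mathcal R_N=\{(\tau,\nu(\tau))\}$, with $\tau$ in a given nonempty regular language. The condition is PEP. Since $\mathbf F_{\omega^\omega}$ is closed under complement, the hardness in part 2 follows.

If $r\geq2$, let site 2 be rigid as well. Use the same relations, with $\tau$ ranging over all nonempty words. The condition is PCP.

If $r=1$ and $n\geq3$, take
\[
\mathcal R_F=\{(\tau,\mu(\tau),\nu(\tau))\},\quad\mathcal R_N=\{(\tau,\nu(\tau),\mu(\tau))\},
\]
with $\tau\neq\varepsilon$. The condition is $\mu(\tau)\sqsubseteq\nu(\tau)\sqsubseteq\mu(\tau)$, which is again PCP.
\end{proof}

\emph{Proof of Theorem~\ref{thm:standard}}
\begin{proof}
(a) We add repetition to the usual PCP reduction for joint observation \cite{sengupta,tripakis}. Suppose that $S_1$ and $S_2$ forbid $0^{K+1}$. Encode $d_1\cdots d_k$ as
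\[
(d_1,1)^{K+1}(d_2,0)^{K+1}\cdots(d_k,k\bmod2)^{K+1}\,\$^{K+1}.
\]
An admissible observation that contains $\$$ has a letter from each data block. Because the tags alternate, it determines $d_1\cdots d_k$.

Two silent normal events lead to two branches. For a nonempty $\tau$, the first branch emits the data blocks of $\tau$ at site 1 and those of $\mu(\tau)$ at site 2. It then takes a silent fault, emits the end markers at both sites, and enters a silent loop. The second branch does the same for $\tau$ and $\nu(\tau)$, without a fault. No other site is used.

Every compatible faulty string delivers $\$$ at both sites. So only the second branch can explain it, and only with the same data at both sites. Conversely, equal data give equal nominal words, which admit equal observations. The plant thus fails to be jointly diagnosable exactly when $\mu(\tau)=\nu(\tau)$ for some nonempty $\tau$.

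(b) For a tuple $\Lambda$ of alphabets $\Lambda_i\subseteq\Delta_i$, $i\geq2$, define the prefix-closed language
\[
L_\Lambda=\{x:\{x\}\times\Lambda_2^*\times\cdots\times\Lambda_n^*\subseteq E\}.
\]
We claim that a confusable compatible faulty string exists if and only if, for some $\Lambda$, a compatible faulty string $s$ satisfies
\begin{equation}\label{eq:fair}
\Theta_1(s)\in\cl(L_\Lambda),\qquad\Theta_i(s)\in\cl(\Lambda_i^*)\quad(i\geq2).
\end{equation}
A string satisfying \eqref{eq:fair} is confusable. Conversely, let $s$ be confusable, compatible and faulty. Let $\Lambda_i$ be the set of letters that occur infinitely often in $\Theta_i(s)$. Every word in $\Lambda_i^*$ is a subword of a finite prefix of $\Theta_i(s)$, and $E$ is closed under subwords at sites $2,\dots,n$. Hence $\Theta_1(s)\in\cl(L_\Lambda)$. Now lose the finitely many delivered letters outside $\Lambda_i$ at each site $i\geq2$. The string remains compatible by loss-tolerance, and it satisfies \eqref{eq:fair}.

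It remains to recognize $L_\Lambda$. Build $A$ as in Section~\ref{subsec:two}, keeping the nominal readings of all sites $i\geq2$. A \emph{quiet component} is a strongly connected component of the subgraph of edges without output at site 1. It \emph{covers} $i$ if every letter of $\Lambda_i$ is the reading at site $i$ of one of its edges. We show that $x\in L_\Lambda$ exactly when some path from the initial state with output $x$ meets, for each $i\geq2$, a quiet component that covers $i$.

Given such a path, insert and repeat cycles in these components. The output $x$ is unchanged, and any given words in the $\Lambda_i^*$ become subwords of the nominal words.

Conversely, let $x\in L_\Lambda$. Let the word $y_i$ list the letters of $\Lambda_i$, and put $k=(|x|+1)|A|$, where $|A|$ is the number of states. Some path has output exactly $x$ and contains each $y_i^k$ as a subword at site $i$. Fewer than $k$ of its steps lie outside quiet components. For nonempty $\Lambda_i$, the $k$ copies of $y_i$ occupy disjoint stretches of the path. One of these stretches lies inside a quiet component, which then covers $i$. If $\Lambda_i$ is empty, every component covers $i$.

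An automaton for $L_\Lambda$ therefore only needs to store a state of $A$ and the set of sites covered so far. Guessing $\Lambda$ and testing \eqref{eq:fair} in a product with $\mathcal F$ takes polynomial space.
\end{proof}

\end{document}
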